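# The Attainable Gaussian Limits of Template Matching in Case-Cohort Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Template matching estimates a causal effect from a subset of the exposed subjects, chosen as the best of $K$ random candidates. Ni, Lu and Lu (2026) use it for the restricted mean survival time (RMST) difference in case-cohort studies and state that their estimator has a zero-mean Gaussian limit. We determine how far selection based on covariates can improve that conclusion. We assume a fixed $K$, continuous matching variables, one sampling stratum, a template that is small relative to the cohort, and regularity conditions on the outcomes.

First, the proposed rule of smallest total pairwise distance can invalidate the conclusion. With 50 candidates, the limiting coverage of a 95% interval can be about 28%. Second, we characterize the variances attainable by rules that keep a zero-mean Gaussian limit in every outcome model. The standardized template imbalance can have covariance $\Sigma$ if and only if
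$$K^{-1}I\preceq\Sigma\preceq I\qquad\text{and}\qquad\det\Sigma\ge K^{-2}.$$
An explicit randomized score attains every such $\Sigma$. Third, any rule, Gaussian or not, is matched by one of these rules up to a factor $e$ and an additive term $K^{-1}I$. Both constants are sharp.

## 1 Introduction

### 1.1 Template Matching in Case-Cohort Studies

A case-cohort study measures costly covariates on all cases and on a random subcohort (Prentice, 1986). The resulting sample may hold too few unexposed subjects to give every exposed subject a close match. Template matching handles this by matching only a subset of the exposed group (Silber et al., 2014; Zhao and Lu, 2023).

Ni, Lu and Lu (2026), hereafter NLL, combine the two designs to estimate the average treatment effect in the treated (ATT) on the RMST scale. They draw $K$ random templates and keep the one with the smallest total pairwise distance to the exposed group. Their simulations use $K=50$ and their data analysis uses $K=75$.

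Their Theorem 1 states a zero-mean Gaussian limit, but its proof treats the template as a random sample. This leaves two questions. Which ways of choosing the template preserve the conclusion? How much variance can they remove?

### 1.2 Choosing Among Random Designs

The closest results concern rerandomization (Morgan and Rubin, 2012), whose limit laws are generally not Gaussian (Li, Ding and Rubin, 2018). Wang and Li (2023) study the choice of the smallest Mahalanobis imbalance among $K$ assignments. For fixed $K$, their limit is the sum of a Gaussian variable and a constrained Gaussian variable. Their Proposition 1 implies that this limit is Gaussian in the special case of two covariates.

Lu et al. (2023) and Schindl and Branson (2024) study quadratic acceptance criteria, and a determinant appears in their expansions for small acceptance probabilities. Cytrynbaum (2026) gives lower bounds for experimental designs in terms of the sample size, with no limit on the number of draws.

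There is also a general criterion for selection. A law $\nu$ can be obtained by choosing one of $K$ independent draws from $\mu$ exactly when $\nu(B)\ge\mu(B)^K$ for all measurable sets $B$ (Artstein, 1983; Border, 1991). The bound $d\nu/d\mu\le K$ is necessary but not sufficient. Under that bound alone, the unavoidable total variation error can approach $(1-1/K)^K$ (Shin, Pang and Jun, 2026; see also Block and Polyanskiy, 2023).

To our knowledge, the Gaussian laws that can be selected have not been identified, and no general rule producing them has been given.

### 1.3 Motivating Example: Total Pairwise Distance

Suppose that the exposed group has one covariate, uniform on $[0,1]$. The mean distance from $x$ to this group is $(x-1/2)^2+1/4$. The candidate with the smallest total distance is therefore the one most concentrated near $1/2$. If the exposure acts differently at the center and at the ends, this choice biases the estimate on the scale of its standard error.

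We derive the limit under this rule in Theorem 1. Theorem 2 solves the Gaussian selection problem for every $K$ and every dimension. Theorem 3 then gives all attainable variances for the ATT estimator, and Theorem 4 bounds what can be gained by giving up normality. The results on the ATT use Assumptions 1–4 below.

## 2 Materials and Methods

### 2.1 Notation and Assumptions

The cohort consists of $N$ independent, identically distributed subjects. Each has an exposure $A\in\{0,1\}$, matching variables $X\in\mathbb R^k$, positive potential survival times $T_0^0,T_0^1$, and a censoring time $C$. For a truncation time $\tau$, put
$$T=\min(T_0^A,\tau,C),\qquad \delta=I\{T_0^A<\min(C,\tau)\}.$$
Let $S^a(t\mid x)$ and $S_1^a(t)$ be the survival functions of $T_0^a$ given $X=x$ and given $A=1$, respectively. The conditional effect and the ATT are
$$\Delta(x)=\int_0^\tau\{S^1(t\mid x)-S^0(t\mid x)\}\,dt,\qquad \Delta=\mathrm E\{\Delta(X)\mid A=1\}.$$

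All cases are sampled. Every other subject is sampled independently with probability $\alpha\in(0,1]$. A sampled subject has weight $\rho=\delta+(1-\delta)/\alpha$, and the sample contains $n_a$ subjects with exposure $a$. Templates have size $m$. Matching uses a distance $\hat D$, which may be estimated from the data.

**Assumption 1.** We have $(T_0^0,T_0^1)\perp A\mid X$ and $0<\Pr(A=1)<1$. The vector $X$ lies in a compact convex set $\mathcal X$ with nonempty interior. In each exposure group, its density on $\mathcal X$ is bounded away from zero and infinity.

**Assumption 2.** We have $C\perp(X,T_0^0,T_0^1)\mid A$ and $\Pr(C>\tau\mid A=a)>0$. Each $S^a(t\mid x)$ is continuous in $t\in[0,\tau]$, and $\inf_xS^a(\tau\mid x)>0$. The law of $\min(T_0^0,\tau)$ given $X=x$ is Lipschitz in $x$ in total variation.

**Assumption 3.** The probability $\eta(x)=\Pr(\delta=1\mid X=x,A=0,\text{sampled})$ follows a linear logistic model.

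**Assumption 4.** The number $K$ is fixed, $m\to\infty$, and $m^{\max(k,2)}/N\to0$. With $|\cdot|$ the Euclidean norm,
$$\sup_{x\ne y}\left|\frac{\hat D(x,y)}{|x-y|}-1\right|=O_p(N^{-1/2}).$$

Assumption 2 strengthens the censoring and smoothness conditions of NLL. Assumption 3 says that their working model is correct. The growth condition follows from their condition that $m^r/n_0$ has a finite positive limit, provided that $r>\max(k,2)$.

The condition on $\hat D$ covers their weighted Mahalanobis distance, after a fixed linear change of coordinates. It also covers a correctly specified logistic propensity model with one covariate and a nonzero slope. In that case $X$ denotes the true score, and the condition follows from Cauchy's mean value theorem.

### 2.2 Template Selection and ATT Estimation

The candidates $\mathcal T_1,\dots,\mathcal T_K$ are independent simple random samples of size $m$ from the sampled exposed subjects. Let $\mathcal D$ contain the covariates and exposures of all sampled subjects, the candidates, and independent random numbers. A **rule** specifies, for each $N$, an index $J\in\{1,\dots,K\}$ as a function of $\mathcal D$.

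The template $\mathcal T_J$ is matched optimally, one to one and without replacement, to the unexposed subjects. For the member of pair $i$ with exposure $a$, write
$$N_{ai}(t)=I(T_{ai}\le t,\ \delta_{ai}=1),\qquad Y_{ai}(t)=I(T_{ai}\ge t).$$
Fit the logistic model for $\eta$ to the matched unexposed subjects. Under propensity score matching, the fitted score is the regressor. Put
$$\hat\phi_i=\hat\eta_i+(1-\hat\eta_i)/\alpha,\qquad \hat\omega_{1i}=\rho_{1i},\qquad \hat\omega_{0i}=\rho_{1i}\rho_{0i}/\hat\phi_i .$$
The estimator of NLL is
$$\hat H_1^a(t)=\int_0^t\frac{\sum_i\hat\omega_{ai}\,dN_{ai}(u)}{\sum_i\hat\omega_{ai}Y_{ai}(u)},\qquad \hat\Delta=\int_0^\tau\left\{e^{-\hat H_1^1(t)}-e^{-\hat H_1^0(t)}\right\}dt .$$

Let $G$ be the law of $X$ among sampled exposed subjects. Let $\mathcal H$ be the space of mean-zero functions in $L^2(G)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The imbalance of candidate $j$ in $h\in\mathcal H$ is
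$$\mathbb G_j(h)=m^{-1/2}\sum_{i\in\mathcal T_j}h(X_i).$$
Let $w$ be the density, with respect to $G$, of the cohort law of $X$ given $A=1$. Define
$$f(x)=w(x)\{\Delta(x)-\Delta\}\in\mathcal H .$$
Selection affects the limit of the estimator only through the imbalance in $f$.

**Lemma 1.** Under Assumptions 1–4, there is a constant $\sigma_0^2\ge0$, depending on neither $K$ nor the rule, such that for every real $t$,
$$\mathrm E\,e^{it\sqrt m(\hat\Delta-\Delta)}=e^{-t^2\sigma_0^2/2}\;\mathrm E\,e^{it\mathbb G_J(f)}+o(1).$$

All proofs are in the Appendix. For $K=1$, Lemma 1 gives the limit $\mathcal N(0,\sigma^2)$, where
$$\sigma^2=\sigma_0^2+\|f\|^2 .$$

The following family shows that, up to scale, $f$ can be any Lipschitz function in $\mathcal H$.

**Example 1.** Fix a law of $(X,A)$ as in Assumption 1, and constants $q\in(0,1)$ and $\epsilon\in(0,\tau/4)$. Take a Lipschitz function $u$ with $|u|\le\tau/4$ and $\mathrm E\{u(X)\mid A=1\}=0$. Let $C=3\tau$. With probability $q$, independently of $(X,A)$, let
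$$T_0^a=\tau/2+a\,u(X)+\epsilon U,\qquad a=0,1,$$
where $U$ is independent and uniform on $[-1,1]$. Otherwise let $T_0^0=T_0^1=2\tau$.

Here sampling is independent of $(X,A)$. Hence $w=1$, $\eta$ is constant, $\Delta=0$ and $f=qu$. Our Assumptions 1–3 hold, and so do Assumptions 1–5 of NLL.

### 2.3 Selection by Total Pairwise Distance

NLL choose $j$ to minimize $\sum_{i\in\mathcal T_j}\sum_l\hat D(X_i,X_l)$, where $l$ runs over the sampled exposed subjects. Put $g(x)=\int|x-y|\,dG(y)$. Let $g_0$ be $g$ standardized to mean zero and variance one under $G$, and let
$$\lambda=\langle f,g_0\rangle .$$
For independent standard Gaussian variables $Z_0,\dots,Z_K$, write $\beta_K=\mathrm E\max_{1\le j\le K}Z_j$.

**Theorem 1.** Under Assumptions 1–4, selection by total pairwise distance gives
$$\sqrt m(\hat\Delta-\Delta)\ \Rightarrow\ (\sigma^2-\lambda^2)^{1/2}Z_0+\lambda\min_{1\le j\le K}Z_j .$$

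(a) If $K\ge2$ and $\lambda\ne0$, the limit is not Gaussian and has mean $-\lambda\beta_K\ne0$.

(b) The second moment of the limit is at least $\sigma^2$. It is strictly larger if $K\ge3$ and $\lambda\ne0$.

(c) Within Example 1, $\lambda/\sigma$ can be arbitrarily close to one. The limiting coverage of the 95% Wald interval with standard error $\sigma/\sqrt m$ is then arbitrarily close to $0.975^K-0.025^K$.

Thus Theorem 1 of NLL fails if it is read as including their selection step. By (b), that step never reduces the mean squared error of the limit.

### 2.4 Selection with a Gaussian Limit

#### 2.4.1 Choosing one of $K$ Gaussian vectors

For $\theta\in[0,1]$ and $t\ge0$, let $L_\theta(t)$ denote a nonnegative random variable with
$$\mathrm E\,e^{-sL_\theta(t)}=\exp\left[-t\{(1+s)^\theta-1\}\right],\qquad s\ge0. \tag{1}$$
These are the tempered stable laws of Tweedie (1984) and Hougaard (1986), familiar as frailty distributions. We have $L_0(t)=0$, $L_1(t)=t$ and $\mathrm EL_\theta(t)=\theta t$. For $0<\theta<1$, one can simulate $L_\theta(t)$ by drawing a positive stable variable $\xi$ with Laplace transform $e^{-ts^\theta}$ and accepting it with probability $e^{-\xi}$.

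Fix finitely or countably many exponents satisfying
$$0\le\theta_l\le1,\qquad\sum_l\theta_l\le2. \tag{2}$$
Give a vector $z$ the random score
$$W(z)=\Gamma+\sum_lL_{\theta_l}(z_l^2/2). \tag{3}$$
The terms are independent. The variable $\Gamma$ has the gamma law with shape $1-\frac12\sum_l\theta_l$ and rate one, and $\Gamma=0$ when the shape is zero.

**Lemma 2.** Let $Z_1,\dots,Z_K$ be independent standard Gaussian vectors or sequences. Score them independently by (3), and let $J$ minimize the score. Then the coordinates of $Z_J$ are independent, and coordinate $l$ has law $\mathcal N(0,K^{-\theta_l})$.

The same score works for every $K$. After a rotation, it produces every centered Gaussian law that any method of selection can produce.

**Theorem 2.** Let $K,d\ge1$, and let $Z_1,\dots,Z_K$ be independent $\mathcal N(0,I_d)$ vectors. There is a possibly randomized index $J$ with $Z_J\sim\mathcal N(0,\Sigma)$ if and only if
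$$K^{-1}I_d\preceq\Sigma\preceq I_d\qquad\text{and}\qquad\det\Sigma\ge K^{-2}. \tag{4}$$

For $0\prec\Sigma\preceq I_d$, the least number of candidates is therefore
$$\left\lceil\max\left\{(\det\Sigma)^{-1/2},\ 1/v_{\min}\right\}\right\rceil,$$
where $v_{\min}$ is the smallest eigenvalue of $\Sigma$. Ordinary rejection sampling uses an unbounded number of draws, with mean $(\det\Sigma)^{-1/2}$. Whenever this mean is at least $1/v_{\min}$, the same number of draws, rounded up, suffices with certainty.

#### 2.4.2 Attainable variances for the ATT

Fix a model satisfying Assumptions 1–3. Let $\mathcal M$ be the class of all such models with the same overall sampling probability and the same law of $(X,A)$ among sampled subjects. These models give $\mathcal D$ the same law, so a rule cannot distinguish them. We take Assumption 4 to hold throughout $\mathcal M$, as it does for Euclidean matching under the stated growth condition.

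Call a self-adjoint operator $\Sigma$ on $\mathcal H$ **feasible** if it has an orthonormal eigenbasis $(h_l)$ whose eigenvalues satisfy
$$K^{-1}\le v_l\le1,\qquad\prod_lv_l\ge K^{-2}.$$

**Theorem 3.** Suppose that Assumptions 1–4 hold throughout $\mathcal M$.

(a) Suppose that a rule gives $\sqrt m(\hat\Delta-\Delta)$ a zero-mean Gaussian limit in every model of $\mathcal M$. Then there is one feasible $\Sigma$ such that, in every model of $\mathcal M$,
$$\sqrt m(\hat\Delta-\Delta)\Rightarrow\mathcal N\left(0,\ \sigma_0^2+\langle f,\Sigma f\rangle\right). \tag{5}$$

(b) Every feasible $\Sigma$ arises in this way. For $K\ge2$, put $\theta_l=-\log v_l/\log K$, apply the score (3) to $(\mathbb G_j(h_l))_l$, and choose the candidate with the smallest score.

An important special case requires no knowledge of $G$. Choose $d\ge2$ bounded features $b(X)\in\mathbb R^d$ with nonsingular covariance under $G$. Let $\bar b$ and $\hat V$ be their mean and covariance in the sampled exposed group, and let $\bar b_j$ be their mean in $\mathcal T_j$. Then proceed as follows.

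1. Compute $M_j=m(\bar b_j-\bar b)^\top\hat V^{-1}(\bar b_j-\bar b)$.
2. Draw independent scores $L_{2/d}(M_j/2)$.
3. Keep the candidate with the smallest score.

Let $\Pi$ be the projection in $\mathcal H$ onto the span of the centered features.

**Corollary 1.** Under Assumptions 1–4, this rule gives
$$\sqrt m(\hat\Delta-\Delta)\Rightarrow\mathcal N\left(0,\ \sigma^2-(1-K^{-2/d})\|\Pi f\|^2\right).$$
The factor $K^{-2/d}$ is optimal: for every feasible $\Sigma$, some unit vector $h$ in the span has $\langle h,\Sigma h\rangle\ge K^{-2/d}$.

For $d=2$ the score is deterministic, and we recover the Mahalanobis rule.

### 2.5 Lower Bounds for Arbitrary Rules

A rule with a non-Gaussian limit can have a smaller variance. The next theorem bounds this advantage in all outcome models at once.

**Theorem 4.** In the setting of Theorem 3, take any rule. Every subsequence has a further subsequence along which, in every model of $\mathcal M$, $\sqrt m(\hat\Delta-\Delta)$ converges to a law with second moment
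$$\sigma_0^2+\langle f,\Omega f\rangle .$$
Here $\Omega$ is a bounded positive operator that does not depend on the model.

(a) The matrix $\Omega_d$ of $\Omega$ on any $d$ orthonormal functions satisfies $\det(e\,\Omega_d)\ge K^{-2}$.

(b) There is a feasible $\Sigma$ with
$$\Sigma\preceq e\,\Omega+K^{-1}I. \tag{6}$$

(c) As a statement for all $K$ and all rules, (6) fails if $e$ is replaced by a smaller constant. It also fails if $K^{-1}$ is replaced by $cK^{-1}$ with $c<1$.

When the effect is only known to be Lipschitz, extra candidates help slowly. Let $\mathcal F$ be the set of 1-Lipschitz functions in $\mathcal H$.

**Corollary 2.** There are constants $c_1,c_2>0$, depending only on $G$, such that every $\Omega$ in Theorem 4 satisfies
$$\sup_{h\in\mathcal F}\langle h,\Omega h\rangle\ge c_1(1+\log K)^{-2/k},$$
while some feasible $\Sigma$ satisfies
$$\sup_{h\in\mathcal F}\langle h,\Sigma h\rangle\le c_2(1+\log K)^{-2/k}.$$

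### 2.6 Variance Estimation

Since $K$ is fixed, an estimator of $\sigma^2$ that is consistent for one random template converges to the same value after selection. Under the total distance rule, it therefore misses the bias in Theorem 1.

Under any rule covered by Theorem 3, the resulting Wald interval has at least nominal limiting coverage when $\sigma>0$, because $\Sigma\preceq I$. The correction in Corollary 1 also has a simple meaning. The quantity $\|\Pi f\|^2$ is the variance explained by regressing the influence function $\psi$ of a matched pair, given in (7), on $b(X)$.

## 3 Numerical Illustration

Table 1 evaluates the formulas above. The second and third columns describe the total distance rule as $\lambda/\sigma\to1$. The remaining columns give the factor $K^{-2/d}$ by which the rule of Corollary 1 multiplies $\|\Pi f\|^2$.

**Table 1.** Limiting bias, coverage and variance factors.

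| $K$ | Absolute bias in standard errors | Coverage | $d=2$ | $d=6$ | $d=10$ |
|---|---|---|---|---|---|
| 10 | 1.54 | 0.78 | 0.100 | 0.46 | 0.63 |
| 50 | 2.25 | 0.28 | 0.020 | 0.27 | 0.46 |
| 75 | 2.40 | 0.15 | 0.013 | 0.24 | 0.42 |

The bias and coverage figures come from extreme models with frequent events and little outcome noise. In general the bias is $|\lambda|/\sigma$ times the tabulated value, and it vanishes when $\Delta(x)$ is constant. We make no claim about its size in the data analysis of NLL.

## 4 Discussion

Under Assumptions 1–4, condition (4) describes exactly what $K$ random templates can achieve while keeping a zero-mean Gaussian limit. The total reduction in log variance, summed over orthogonal directions of imbalance, is at most $2\log K$. No direction can receive more than $\log K$. Every allocation within these limits is attained by the score (3).

The construction also applies to best-choice rerandomization with fixed $K$ and $d\ge2$. Suppose that the standardized outcome and covariate differences are jointly asymptotically Gaussian, with squared multiple correlation $R^2$. Replace each Mahalanobis imbalance $M_j$ by $L_{2/d}(M_j/2)$. Lemma 2, with one extra coordinate of exponent zero, then gives the limit $\mathcal N(0,\,1-(1-K^{-2/d})R^2)$ in place of the limit of Wang and Li (2023).

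The survival setting enters only through Lemma 1 and Example 1. We have not proved Lemma 1 for several sampling strata, for discrete matching variables, or for a propensity score estimated from several covariates. Growing $K$, and templates containing a fixed fraction of the exposed group, are also outside our results. Finally, the lower bounds concern selection among random candidates for the estimator $\hat\Delta$. They do not restrict regression adjustment or templates built directly by stratification.

## Appendix

### A Proof of Lemma 1

We separate covariate variation from outcome noise, as in Abadie and Imbens (2012). The letters $c,c'$ denote positive constants that may change from line to line.

Condition on $n_0$ and $n_1$, which exceed $cN$ with probability tending to one. Within each exposure group, the sampled subjects are independent and identically distributed. Their covariate densities remain bounded above and below, because sampling probabilities lie in $[\alpha,1]$.

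The candidates are disjoint with probability at least $1-K^2m^2/n_1\to1$. Given that event, their covariates are $Km$ independent draws from $G$.

**Step 1: the matches are nearest neighbors.** Fix $x\in\mathcal X$. Let $r_1\le r_2$ be the two smallest distances from $x$ to sampled unexposed subjects. Let $F_x$ be the distribution function of the distance to one such subject. Convexity and the density bounds give, for $t\le\operatorname{diam}\mathcal X$ and $0<\varepsilon\le1$,
$$F_x(t)\ge ct^k,\qquad F_x\{(1+\varepsilon)t\}-F_x(t)\le c'\varepsilon t^k .$$
The variables $F_x(r_1)$ and $F_x(r_2)$ are the two smallest of $n_0$ uniform variables. The first has mean $1/(n_0+1)$, and their ratio is uniform on $[0,1]$. Hence, uniformly in $x$,
$$\mathrm Er_1^k\le c/N,\qquad\Pr\{r_2\le(1+\varepsilon)r_1\}\le c\varepsilon .$$

Choose $\varepsilon$ with $m\varepsilon\to0$ and $\sqrt N\varepsilon\to\infty$. By Assumption 4 and a union bound, with probability tending to one all $Km$ subjects have the same unique nearest neighbor under $\hat D$ as under the Euclidean distance.

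Two subjects can share a nearest neighbor only if their distance is at most twice the larger of their values of $r_1$. For a given pair, this has probability at most $c\sup_x\mathrm Er_1^k\le c'/N$. Since $m^2/N\to0$, all the nearest neighbors are distinct with probability tending to one. They then form the optimal matching for every candidate.

**Step 2: coupling to exact matches.** Let $Q_a(\cdot\mid x)$ be the law of $O=(T,\delta)$ for a sampled subject with exposure $a$ and covariate $x$. Given $\mathcal D$, the outcomes are independent with these laws.

The law $Q_0(\cdot\mid x)$ is Lipschitz in total variation. This follows from Assumption 2, because sampling conditions on an event of probability at least $\alpha$.

Couple the outcome of the nearest neighbor of subject $i$ maximally to $O_{0i}^*\sim Q_0(\cdot\mid X_i)$, independently over $i$ given $\mathcal D$. If the neighbors are not distinct, draw the $O_{0i}^*$ afresh. The probability of any disagreement is at most $cKmN^{-1/k}+o(1)\to0$.

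The regressors used for $\hat\eta$ differ from the template covariates by $O_p(N^{-1/k}+N^{-1/2})=o_p(m^{-1/2})$ on average. The logistic score and the weights are Lipschitz in the regressor, uniformly over compact parameter sets. Replacing the regressors by the template covariates therefore changes the average score, and the average weighted processes, by $o_p(m^{-1/2})$ uniformly.

For each candidate, we may thus work with the independent, identically distributed triples $(X_i,O_{1i},O_{0i}^*)$.

**Step 3: linearization.** Put
$$\phi_a(x)=\mathrm E_{Q_a}(\rho\mid x)=1/\Pr(\text{sampled}\mid X=x,A=a),\qquad\bar\phi=\int\phi_1\,dG .$$
Then $w=\phi_1/\bar\phi$ and $\phi_0=\eta+(1-\eta)/\alpha$.

Let $\omega_1=\rho_1$, $\omega_0=\rho_1\rho_0/\phi_0(X)$ and $\kappa_a(t)=\Pr(C\ge t\mid A=a)$. The two outcomes in a triple are independent given $X$. Inverse probability weighting therefore gives
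$$\mathrm E\{\omega_aY_a(t)\mid x\}=\phi_1(x)\kappa_a(t)S^a(t\mid x),\qquad \mathrm E\{\omega_a\,dN_a(t)\mid x\}=-\phi_1(x)\kappa_a(t)\,dS^a(t\mid x).$$
Consequently $y_a(t)=\mathrm E\{\omega_aY_a(t)\}=\bar\phi\,\kappa_a(t)S_1^a(t)$ is bounded away from zero on $[0,\tau]$. The population version of $\hat H_1^a$ is $H_1^a=-\log S_1^a$.

The logistic model is correct and has nonsingular information, so its estimator has the usual linear expansion. Consider the weighted counting and at-risk functions, indexed by time and by the logistic parameter in a compact neighborhood of the truth. They are products of uniformly bounded Donsker classes and hence are Donsker. They are Lipschitz in the parameter, and their means are differentiable in it uniformly in time.

The Nelson–Aalen map $(n,y)\mapsto\int dn/y$ is Hadamard differentiable at functions of bounded variation with $y$ bounded away from zero (van der Vaart and Wellner, 1996, Section 3.9). The delta method gives, for each candidate $j$,
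$$\sqrt m(\hat\Delta_j-\Delta)=m^{-1/2}\sum_{i\in\mathcal T_j}\psi_i+o_p(1).$$
Here $\psi$ is bounded, and
$$\psi=\psi^{(1)}-\psi^{(0)}+(\zeta_0+\zeta^\top X)\{\delta_0-\eta(X)\}, \tag{7}$$
where
$$\psi^{(a)}=-\int_0^\tau S_1^a(t)\int_0^t\frac{\omega_a\{dN_a(u)-Y_a(u)\,dH_1^a(u)\}}{y_a(u)}\,dt .$$
The constant vector $(\zeta_0,\zeta)$ is the inverse information matrix applied to the gradient of the population version of $\hat\Delta$ in the logistic parameter.

The last term of (7) has mean zero given $X$. The inner integral in $\psi^{(a)}$ has conditional mean
$$-w(x)\int_0^td\left\{\frac{S^a(u\mid x)}{S_1^a(u)}\right\}=w(x)\left\{1-\frac{S^a(t\mid x)}{S_1^a(t)}\right\}.$$
It follows that $\mathrm E(\psi\mid X)=f(X)$.

**Step 4: selection.** Since $K$ is fixed, the expansion also holds for candidate $J$. Put $\sigma_0^2=\mathrm E\operatorname{Var}(\psi\mid X)$.

Given $\mathcal D$, the variables $\psi_i-f(X_i)$, $i\in\mathcal T_J$, are independent, bounded and centered. Their average conditional variance tends to $\sigma_0^2$ in probability, because this is true for each candidate. The conditional characteristic function of their normalized sum therefore tends to $e^{-t^2\sigma_0^2/2}$ in probability. Since $\mathbb G_J(f)$ is a function of $\mathcal D$, the lemma follows. ∎

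We record two facts for later use. First, by the central limit theorem and asymptotic disjointness, $(\mathbb G_1,\dots,\mathbb G_K)$ converges in finite-dimensional distributions to independent centered Gaussian processes $Z_1,\dots,Z_K$ on $\mathcal H$, each with covariance $\langle\cdot,\cdot\rangle$. Second, every rule satisfies
$$\mathrm E\,\mathbb G_J(h)^2\le\sum_j\mathrm E\,\mathbb G_j(h)^2=K\|h\|^2. \tag{8}$$

### B Proof of Theorem 1

The function $g$ is 1-Lipschitz. It is also strictly convex on $\mathcal X$. Indeed, for $x\ne x'$, the midpoint inequality for $|\cdot-y|$ is strict when $y$ is near $(x+x')/2$, and such $y$ have positive probability. Hence $g$ is not almost surely constant, and $g_0$ is well defined.

By Assumption 4 and a conditional variance bound,
$$\frac1{mn_1}\sum_{i\in\mathcal T_j}\sum_l\hat D(X_i,X_l)=\frac1m\sum_{i\in\mathcal T_j}g(X_i)+O_p(N^{-1/2}).$$
The remainder is $o_p(m^{-1/2})$, and the limits $Z_j(g_0)$ have no ties. With probability tending to one, the chosen index is therefore $\arg\min_j\mathbb G_j(g_0)$. Lemma 1 applies to this rule.

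Write $Z_j(f)=\lambda Z_j(g_0)+Z_j(f-\lambda g_0)$. The second terms have variance $\|f\|^2-\lambda^2$ and are independent of all the variables $Z_j(g_0)$. The continuous mapping theorem and Lemma 1 give the stated limit.

**(a)** The mean follows by symmetry. If the limit were Gaussian, Cramér's decomposition theorem would make $\min_jZ_j$ Gaussian. But the logarithms of its lower and upper tails are asymptotic to $-t^2/2$ and $-Kt^2/2$, respectively. This is impossible for a Gaussian law when $K\ge2$.

**(b)** The second moment is $\sigma^2+\lambda^2\{\mathrm E(\max_jZ_j)^2-1\}$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. For $K\ge2$, integration by parts gives
$$\mathrm E(\max_jZ_j)^2-1=K(K-1)\int_0^\infty t\,\varphi(t)^2\left\{\Phi(t)^{K-2}-\Phi(-t)^{K-2}\right\}dt .$$
This is zero for $K=2$ and positive for $K\ge3$. The case $K=1$ is immediate.

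**(c)** In Example 1, take $u=cg_0$ with a small fixed $c>0$. Then $\lambda=qc$.

The unexposed outcome is independent of $X$. The population version of $\hat\Delta$ therefore does not depend on the logistic parameter, and the last term of (7) vanishes. There is no censoring before $\tau$, so evaluating the integrals gives
$$\psi^{(a)}=\frac{\omega_a}{\bar\phi}\left\{T_a-\int_0^\tau S_1^a(t)\,dt\right\},$$
where $T_a$ is the observed time of the pair member with exposure $a$.

Let $q\to1$ and $\epsilon\to0$. The weights stay bounded and tend to one in probability, so $\mathrm E\{\psi-u(X)\}^2\to0$. Hence $\sigma\to c$ and $\lambda/\sigma\to1$. With $z=\Phi^{-1}(0.975)$, the limiting coverage tends to
$$\Pr\left(\left|\min_jZ_j\right|\le z\right)=0.975^K-0.025^K .\qquad∎$$

### C Proof of Lemma 2

For a standard Gaussian variable $Z$, a real number $t$ and $c\ge1$,
$$\mathrm E\exp\{itZ-(c-1)Z^2/2\}=c^{-1/2}\exp\{-t^2/(2c)\}.$$

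Write $W_j=W(Z_j)$. This score has mean one, so it is finite almost surely. Let $(t_l)$ be square summable. Condition on $Z_1$, use (1), and apply the preceding identity with $c=(1+s)^{\theta_l}$ in each coordinate. This gives
$$
\begin{aligned}
\mathrm E\exp\Big(i\sum_lt_lZ_{1l}-sW_1\Big)
&=(1+s)^{-1+\sum_l\theta_l/2}\prod_l(1+s)^{-\theta_l/2}\exp\Big\{-\frac{t_l^2}{2(1+s)^{\theta_l}}\Big\}\\
&=\frac1{1+s}\exp\Big\{-\frac12\sum_lt_l^2(1+s)^{-\theta_l}\Big\}.
\end{aligned}\tag{9}
$$
For infinitely many coordinates, (9) follows from the finite products by dominated convergence.

Taking every $t_l=0$ shows that $W_1$ is standard exponential. Given $(Z_1,W_1)$, the first candidate is therefore chosen with probability $e^{-(K-1)W_1}$. By symmetry and (9) with $s=K-1$,
$$\mathrm E\exp\Big(i\sum_lt_lZ_{Jl}\Big)=K\,\mathrm E\exp\Big\{i\sum_lt_lZ_{1l}-(K-1)W_1\Big\}=\exp\Big(-\frac12\sum_lt_l^2K^{-\theta_l}\Big).\qquad∎$$

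### D Proof of Theorem 2

**Necessity.** The selected vector lies in a Borel set $B$ if all candidates do, and only if at least one does. Thus
$$\Pr(Z_1\in B)^K\le\Pr(Z_J\in B)\le K\Pr(Z_1\in B). \tag{10}$$

By the upper bound, $Z_J$ has a density, so $\Sigma$ is nonsingular. Both Gaussian densities are continuous, and hence
$$(\det\Sigma)^{-1/2}\exp\{-z^\top(\Sigma^{-1}-I_d)z/2\}\le K\qquad\text{for all }z .$$
Taking $z=0$ gives $\det\Sigma\ge K^{-2}$. Letting $z$ tend to infinity along eigenvectors gives $\Sigma\preceq I_d$.

For a unit vector $u$, apply the lower bound in (10) to $B=\{z:u^\top z>t\}$. With $v=u^\top\Sigma u$, this gives
$$\Phi(-t)^K\le\Phi(-t/\sqrt v).$$
Take logarithms, divide by $t^2$, and let $t\to\infty$. We obtain $-K/2\le-1/(2v)$, so $v\ge1/K$.

**Sufficiency.** For $K=1$, condition (4) forces $\Sigma=I_d$. For $K\ge2$, rotate to an eigenbasis of $\Sigma$ and write its eigenvalues as $K^{-\theta_l}$. Condition (4) is then exactly (2), and Lemma 2 applies. ∎

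### E Proofs of Theorem 3 and Corollary 1

**Theorem 3(a).** In Example 1, take the law of $(X,A)$ to be the sampled law that defines $\mathcal M$. Take $q$ to be the probability of being a case in the model fixed in Section 2.4.2. This lies in $(0,1)$ by Assumption 3. The resulting models belong to $\mathcal M$, and their functions $f$ include a positive multiple of every Lipschitz $h\in\mathcal H$.

By Lemma 1 and the hypothesis, the characteristic function of $\mathbb G_J(h)$ converges to $\exp\{-t^2v(h)/2\}$ for every such $h$. Here $v(h)\ge0$, because characteristic functions are bounded by one.

The map $h\mapsto\mathbb G_J(h)$ is linear. By the Cramér–Wold device, the joint limits are centered Gaussian, so $v$ is a quadratic form. By (8) and Fatou's lemma, $v(h)\le K\|h\|^2$.

Lipschitz functions are dense in $\mathcal H$. Thus $v(h)=\langle h,\Sigma h\rangle$ for a bounded positive operator $\Sigma$. By (8) again, the convergence extends to all $h\in\mathcal H$. The law of $\mathcal D$ is the same throughout $\mathcal M$, so Lemma 1 gives (5) in every model.

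It remains to show that $\Sigma$ is feasible. Take orthonormal functions $h_1,\dots,h_d$. Along a subsequence, the $K$ vectors $(\mathbb G_j(h_l))_{l\le d}$ and the index $J$ converge jointly. In the limit, we have selected one of $K$ independent standard Gaussian vectors. The selected vector has law $\mathcal N(0,\Sigma_d)$, where $\Sigma_d=(\langle h_l,\Sigma h_{l'}\rangle)_{l,l'\le d}$.

By Theorem 2, every such $\Sigma_d$ satisfies (4). Hence $K^{-1}I\preceq\Sigma\preceq I$, and
$$\operatorname{tr}(I_d-\Sigma_d)\le-\log\det\Sigma_d\le2\log K .$$
The positive operator $I-\Sigma$ therefore has finite trace, and so it has an orthonormal eigenbasis. Apply the determinant bound to the first $d$ eigenvectors and let $d\to\infty$. This proves feasibility.

**Theorem 3(b).** The case $K=1$ is Lemma 1. For $K\ge2$, feasibility gives (2). Given the imbalances, the scores are independent, with Laplace transforms
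$$(1+s)^{-1+\sum_l\theta_l/2}\exp\Big[-\frac12\sum_l\mathbb G_j(h_l)^2\{(1+s)^{\theta_l}-1\}\Big].$$
Since $(1+s)^\theta-1\le\theta s$, the terms with $l>d$ contribute at most $(s/2)\sum_{l>d}\theta_l$ to the exponent in expectation. This bound is uniform in $m$ and tends to zero as $d\to\infty$.

Finite-dimensional convergence therefore gives convergence of the joint Fourier–Laplace transform of the $K$ pairs formed by $\mathbb G_j(f)$ and its score. Hence these pairs converge in law to the independent pairs $(Z_j(f),W_j)$ of Lemma 2.

The limiting scores are exponential and have no ties. The continuous mapping theorem and Lemma 2 give
$$\mathbb G_J(f)\Rightarrow\mathcal N\Big(0,\ \sum_lK^{-\theta_l}\langle f,h_l\rangle^2\Big).$$
This variance equals $\langle f,\Sigma f\rangle$, and Lemma 1 gives (5). ∎

**Corollary 1.** Let $h_1,\dots,h_d$ be an orthonormal basis for the centered features. Since $m/n_1\to0$ and $\hat V$ is consistent,
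$$M_j=\sum_{l\le d}\mathbb G_j(h_l)^2+o_p(1).$$
By (1), a sum of independent variables $L_\theta(t_l)$ has the law of $L_\theta(\sum_lt_l)$. The preceding proof therefore applies with $\theta_l=2/d$ for $l\le d$ and $\theta_l=0$ otherwise. It gives $\Sigma=I-(1-K^{-2/d})\Pi$.

Conversely, every feasible operator arises from a rule. By the proof of Theorem 3(a), its matrix on $h_1,\dots,h_d$ has determinant at least $K^{-2}$. The largest eigenvalue of that matrix is at least $K^{-2/d}$. ∎

### F Proof of Theorem 4

Fix an orthonormal basis $(h_l)$ of $\mathcal H$. By tightness, the array $(\mathbb G_j(h_l))_{j,l}$ and the index $J$ converge jointly along a further subsequence. The same subsequence works throughout $\mathcal M$, because the law of $\mathcal D$ does not change.

By (8), $\mathbb G_J(h)\Rightarrow Z_J(h)$ for every $h\in\mathcal H$. Define $\Omega$ by
$$\langle h,\Omega h\rangle=\mathrm EZ_J(h)^2\le K\|h\|^2 .$$
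Lemma 1 gives the stated convergence and second moment.

**(a)** We use Shannon's maximum entropy bound. By (10), the selected vector on $d$ orthonormal functions has a density $p\le K(2\pi)^{-d/2}$. Its second moment matrix $\Omega_d$ is therefore nonsingular. Let $p_*$ be the density of $\mathcal N(0,\Omega_d)$. Nonnegativity of relative entropy gives
$$0\le\int p\log\frac p{p_*}\le\log K+\frac12\log\det\Omega_d+\frac d2 .$$
This is (a).

**(b)** Let $\chi(x)=\min\{1,\max(x,K^{-1})\}$, and define $\Sigma=\chi(e\Omega)$ by the spectral theorem. Then $K^{-1}I\preceq\Sigma\preceq I$. Inequality (6) holds because $\chi(x)\le x+K^{-1}$ for $x\ge0$.

Let $\mathcal H_-$ be the spectral subspace of $e\Omega$ for $[0,1)$. On its orthogonal complement, $\Sigma=I$. For any $d$ orthonormal functions in $\mathcal H_-$, part (a) gives
$$\operatorname{tr}(I_d-e\Omega_d)\le-\log\det(e\Omega_d)\le2\log K .$$
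Thus $I-e\Omega$ is positive with finite trace on $\mathcal H_-$, and it has an eigenbasis there. By (a), the corresponding eigenvalues of $e\Omega$ have product at least $K^{-2}$. Applying $\chi$ does not decrease any of them. Hence $\Sigma$ is feasible.

**(c)** First take the rule that minimizes $|\mathbb G_j(h_1)|$. The hazard rate of the absolute value of a standard Gaussian variable is at least $(2/\pi)^{1/2}$. Therefore
$$\langle h_1,\Omega h_1\rangle\le\int_0^\infty2t\exp\{-K(2/\pi)^{1/2}t\}\,dt=\pi/K^2 .$$
Every feasible $\Sigma$ has $\langle h_1,\Sigma h_1\rangle\ge1/K$. Letting $K\to\infty$ shows that the coefficient of $K^{-1}$ in (6) cannot be reduced.

Next fix $d\ge3$ and take the rule that minimizes $\sum_{l\le d}\mathbb G_j(h_l)^2$. By rotational symmetry, $\Omega_d=s_KI_d$, where $ds_K$ is the expected minimum of $K$ independent $\chi_d^2$ variables. The following calculation is the standard one for random quantizers (Zador, 1982).

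Here $\Gamma(\cdot)$ denotes the gamma function. The expansion of the $\chi_d^2$ distribution at zero gives
$$\Pr(\chi_d^2>xK^{-2/d})^K\to\exp\left\{-\frac{(x/2)^{d/2}}{\Gamma(1+d/2)}\right\}.$$
The left side is at most $\Pr(\chi_d^2>x)$. This follows from (10), applied to the selectable law $\mathcal N(0,K^{-2/d}I_d)$. Integrating over $x$ and using dominated convergence, we obtain
$$K^{2/d}s_K\to c_d=\frac2d\,\Gamma(1+d/2)^{2/d}\,\Gamma(1+2/d).$$

Suppose that a feasible $\Sigma$ satisfies $\Sigma\preceq c\,\Omega+K^{-1}I$. As in the proof of Corollary 1, this forces $K^{-2/d}\le cs_K+K^{-1}$. If this holds for all $K$, then $c\ge1/c_d$. Stirling's formula gives $c_d\to1/e$ as $d\to\infty$, so $c\ge e$. ∎

### G Proof of Corollary 2

**Lower bound.** Let $d=\lceil1+\log K\rceil$. The set $\mathcal X$ contains $2d$ disjoint balls of radius $r=cd^{-1/k}$. On a ball with center $x_0$, take the function $(r-|x-x_0|)_+$.

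Pair these functions. In each pair, scale down the one with the larger $G$-integral until the integrals agree, and take the difference. This gives $u_1,\dots,u_d\in\mathcal H$ with disjoint supports and $\|u_l\|^2\ge cr^{k+2}$. Every signed sum of the $u_l$ belongs to $\mathcal F$.

Let $\Omega_d$ be the matrix of $\Omega$ on the functions $u_l/\|u_l\|$. Average over the signs, and then use Theorem 4(a) with the arithmetic–geometric mean inequality:
$$\sup_{h\in\mathcal F}\langle h,\Omega h\rangle\ge\sum_l\langle u_l,\Omega u_l\rangle\ge cr^{k+2}\operatorname{tr}\Omega_d\ge cr^{k+2}\,d\,e^{-1}K^{-2/d}\ge c'd^{-2/k}.$$

**Upper bound.** Enclose $\mathcal X$ in a cube. Let $\Pi_\ell$ be conditional expectation under $G$ given the partition of that cube into $2^{k\ell}$ equal cubes. On $\mathcal H$ we have $\Pi_0=0$, and $\|h-\Pi_\ell h\|\le c2^{-\ell}$ for $h\in\mathcal F$.

For an integer $\ell_*\ge1$, let $\Sigma$ act as multiplication by $8^{\ell-\ell_*}$ on the range of $\Pi_\ell-\Pi_{\ell-1}$, for $1\le\ell\le\ell_*$. Let it be the identity on the orthogonal complement. Then
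$$\sup_{h\in\mathcal F}\langle h,\Sigma h\rangle\le c\sum_{\ell\le\ell_*}8^{\ell-\ell_*}4^{-\ell}+c\,4^{-\ell_*}\le c'4^{-\ell_*},$$
and
$$-\log\det\Sigma\le(\log8)\sum_{\ell\le\ell_*}2^{k\ell}(\ell_*-\ell)\le5\cdot2^{k\ell_*}.$$

Choose the largest $\ell_*$ with $5\cdot2^{k\ell_*}\le\log K$. All eigenvalues are at most one and their product is at least $1/K$, so $\Sigma$ is feasible. Moreover, $4^{-\ell_*}\le c(1+\log K)^{-2/k}$. If no such $\ell_*$ exists, then $\log K<5\cdot2^k$ and $\Sigma=I$ suffices. ∎
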